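# The Polynomial-Time Rate for Additive Varying Coefficients With Zero Regions: An Exact Exponent Under Known Design and Planted Clique Hardness

Claude

*Autonomous unpublished manuscript*

**Summary:** Soft thresholding gives a varying coefficient exact zero regions, and additivity protects it from the curse of dimensionality. We determine the computational price of having both. Let each coefficient be a soft-thresholded sum of $r\ge2$ univariate functions from a known Hölder ball of smoothness $m$, and let the design distribution be known. With Gaussian errors, the minimax integrated squared error is of order $n^{-2m/(2m+1)}$. We construct a polynomial-time estimator whose error, up to logarithms, is at most $n^{-\gamma}$, where
$$\gamma=\min\left\{\frac{2m}{2m+1},\ \frac12+\frac{\mu}{2\mu+r}\right\},\qquad \mu=\min\left(m,\ 1+\frac m2\right).$$
With high probability it vanishes on every zero region, makes no sign error, and is a simultaneous lower confidence bound for the size of every effect. Under the partite planted clique conjecture for $r$-uniform hypergraphs, no polynomial-time estimator has a larger exponent, for any $m>0$ and $r\ge2$. Under this conjecture the minimax rate is already out of reach with two effect modifiers when $m>3$, and with three when $m>3/2$.

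**Key words:** Additive coefficient model; Planted clique; Simultaneous confidence bound; Soft thresholding; Statistical–computational gap; Zero region.

## 1. Introduction

Varying coefficient models let the effect of a covariate change with an effect modifier (Hastie and Tibshirani, 1993). Often the effect is absent over part of the modifier's range. Yang et al. (2023) modelled such zero regions by soft-thresholding a smooth latent function, a device used for image coefficients by Kang et al. (2018). They sought one computable procedure that estimates the coefficients, finds where they vanish and quantifies uncertainty. Their model has a single modifier, and their estimator minimizes a nonconvex criterion.

With several modifiers, the standard way to retain a univariate rate is to assume additivity (Xue and Yang, 2006). This works for generalized additive models with regular links (Stone, 1986). Univariate rates persist for unknown smooth links if a nonconvex least squares problem is solved globally (Horowitz and Mammen, 2007). The soft threshold is flat on an interval, so the data carry no local information about the latent function inside a zero region. For monotone Lipschitz links of this kind, the efficient algorithms of Kakade et al. (2011) guarantee squared error of order $n^{-1/2}$ at best. This leaves open whether a model with zero regions can be fitted efficiently at the univariate rate, and what can be achieved if it cannot.

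We answer both questions for a known design distribution and a known Hölder ball. Theorem 2 gives a polynomial-time estimator with exponent $\gamma$ and uses no complexity assumption. With high probability the estimate lies between zero and the true coefficient at every point. Theorem 3 shows, under a planted clique conjecture, that $\gamma$ cannot be improved, even by estimators that offer no such guarantee. The exponent changes form at $m=2$. Above that value, the hardest coefficients come from latent functions whose peaks cross the threshold only at their tips.

Planted clique reductions in statistics go back to Berthet and Rigollet (2013) and Ma and Wu (2015). We use the partite conjecture of Brennan and Bresler (2020) and a rejection kernel of the kind developed by Brennan et al. (2019). The closest algorithmic work concerns arrays. Luo and Zhang (2022) found the computational limits of detecting and recovering one constant block in a tensor. Pananjady and Samworth (2022) ranked slices by their sums in isotonic regression with unknown permutations, and proved a computational barrier to adaptation.

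Our search also ranks slices, but it must handle every additive function, at all amplitudes and spatial scales. The main new step is to find and certify a large product set on which thresholding is inactive, and to estimate each latent component from that set. The certificate uses the fact, familiar from quadratically regularized optimal transport (Lorenz et al., 2021), that the positive part of an additive function is determined by its marginals. The last step inverts multiscale tests in the manner of Dümbgen and Spokoiny (2001).

Section 2 presents the model and the estimator. Section 3 states the results and Section 4 discusses their limits. The proofs are in the Supporting Information that follows.

## 2. Method

### 2.1 *Model and notation*

We observe $n$ independent copies of $(Y,\boldsymbol X,W)$, with $\boldsymbol X\in\mathbb R^p$, $W\in[0,1]^r$ and
$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon,\qquad \beta_j(w)=\zeta\Big\{\sum_{k=1}^r\theta_{jk}(w_k)\Big\},\qquad \zeta(t)=\operatorname{sign}(t)(|t|-\alpha)_+ .$$
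Put $d=\lceil m\rceil-1$. Each $\theta_{jk}$ belongs to the class $\mathbb F$ of functions on $[0,1]$ satisfying
$$\max_{0\le i\le d}\|\theta^{(i)}\|_\infty\le L,\qquad |\theta^{(d)}(x)-\theta^{(d)}(y)|\le L|x-y|^{m-d}.$$
Let $\mathbb H$ be the resulting class of vectors $\boldsymbol\beta$. The numbers $p$, $r\ge2$, $m>0$ and $0<\alpha<L$ are fixed and known.

We write $|B|$ for Lebesgue measure, $\langle g\rangle_B$ for the average of $g$ over $B$, and $\|\boldsymbol\beta\|_2^2=\sum_j\int\beta_j^2$. For sets $T_1,\dots,T_r$, put $T_{-k}=\prod_{l\ne k}T_l$. In $I\times T_{-k}$ the factor $I$ occupies position $k$. Positive constants $c,C$ do not depend on $n$ or $\boldsymbol\beta$.

An estimator is *polynomial-time* if a possibly randomized algorithm returns its value at any requested $w$ in $n^{O(1)}$ steps. Real arithmetic, elementary functions, and uniform or Gaussian draws count as single steps.

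### 2.2 *Regularity conditions*

**(C1)** $\boldsymbol X$ is bounded. The density $f$ of $W$ is bounded away from zero and infinity. The eigenvalues of $\Sigma(w)=\mathrm E(\boldsymbol X\boldsymbol X^T\mid W=w)$ are bounded away from zero.

**(C2)** The law of $(\boldsymbol X,W)$ is known. It can be sampled, and $f$ and $\Sigma$ can be evaluated, in polynomial time.

**(C3)** $\mathrm E\{\exp(t\epsilon)\mid\boldsymbol X,W\}\le\exp(\sigma^2t^2/2)$ for all real $t$ and a known $\sigma>0$.

Conditions (C1) and (C3) correspond to the design and error conditions of Yang et al. (2023). Condition (C2) is additional and holds, for example, in designed experiments. "Gaussian errors" means that $\epsilon\sim N(0,\sigma^2)$ independently of $(\boldsymbol X,W)$.

### 2.3 *Estimation*

Fix $j$ and drop it from the notation. Let $Z$ be the $j$th entry of $\Sigma(W)^{-1}\boldsymbol XY/f(W)$, so that $\mathrm E\{Z\,\mathcal I(W\in B)\}=\int_B\beta$. Split the sample into $r+1$ folds of size $n_0=\lfloor n/(r+1)\rfloor$. Within a fold, estimate $h(B)=\langle\beta\rangle_B$ by
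$$\hat h(B)=\frac1{n_0|B|}\sum_iZ_i\,\mathcal I(W_i\in B),$$
clipped to $[-rL,rL]$. The error allowance for a set of volume $v$ is
$$\nu(v)=C_0\{\log n/(nv)\}^{1/2},$$
where $C_0$ is a large constant.

Partition $[0,1]^r$ into a fixed number of equal cubes, so small that $\sum_k\theta_k$ oscillates by at most $2\alpha$ on each. We treat each cube separately and rescale it to $[0,1]^r$. This keeps $\theta_k$ in $\mathbb F$ and changes volumes by a constant factor. Put
$$u(w)=\sum_k\theta_k(w_k)-\alpha .$$
Either $\beta=u_+$ throughout the cube, in which case we call it an *upper cube*, or $\beta\le0$ throughout. The algorithm need not know which.

A *window* is a closed dyadic interval. The *children* of an interval are its $M=8d^2+1$ equal subintervals. A *plan* consists of an ordering of the coordinates and, for each $k$:

- a dyadic length $\lambda_k\in[1/n,1]$;
- an integer $1\le N_k\le1/\lambda_k$;
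- an initial set $T_k$, which is either $[0,1]$ or one window of length $\lambda_k$.

For every plan we carry out the following steps.

**(1) Search.** Visit the coordinates in order, using a new fold for each. At coordinate $k$, give an interval $I$ the score $\hat h(I\times T_{-k})$. Rank the windows of length $\lambda_k$ by the lowest score among their children, and keep the top $N_k$. In each kept window, let $J$ be the child with the highest score, and let $I$ be the child of $J$ with the highest score. Replace $T_k$ by the union of these intervals $I$. Call the final sets $A_k$, and put $A=\prod_kA_k$.

**(2) Certification.** Use the last fold from now on. For a kept pair $(J,I)$ in coordinate $k$, let $\hat h_{\min}$ and $\hat h_{\max}$ be the extreme values of $\hat h(I'\times A_{-k})$ over the children $I'$ of $J$. Put
$$b_k=\min_{(J,I)}\min\{\hat h_{\min},\,2\hat h(I\times A_{-k})-\hat h_{\max}\}-3\nu(\lambda_k|A_{-k}|/M^2)-40L\lambda_k^m,$$
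$$b_0=\hat h(A)+\nu(|A|),\qquad c_k=\sum_{l\ne k}(b_0-b_l),$$
where $k$ and $l$ range over $1,\dots,r$. *Accept* the plan if
$$\hat h(A)>\nu(|A|)\qquad\text{and}\qquad\sum_{k=1}^rb_k>(r-1)b_0 .$$

**(3) Component bounds.** For an accepted plan and each $k$, divide $[0,1]$ into $q=\lceil n^{1/(2m+1)}\rceil$ equal cells. On a cell, consider the polynomials $P$ of degree at most $d$ whose Taylor coefficients at the left endpoint lie in $n^{-1}\mathbb Z$ and are bounded by $(r+1)L+1$. Put
$$\delta_0=Lq^{-m}+(d+1)/n,\qquad e_I=\nu(|I||A_{-k}|)+\delta_0 .$$
Call $P$ *admissible* if, for every interval $I$ in the cell with endpoints in $(nq)^{-1}\mathbb Z$,
$$\begin{aligned}|\hat h(I\times A_{-k})-\langle P\rangle_I|&\le e_I&&\text{whenever }P\ge c_k\text{ on }I,\\ \hat h(I\times A_{-k})&\le c_k+e_I&&\text{whenever }P\le c_k\text{ on }I.\end{aligned}\tag{1}$$
Let $\hat\varphi_k$ be the pointwise minimum of $P-\delta_0$ over admissible $P$, or $-\infty$ if there is none. The plan outputs
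$$\hat\beta_A(w)=\Big\{\sum_k\hat\varphi_k(w_k)-(r-1)b_0\Big\}_+ .$$

Let $\hat\beta^+$ be the pointwise maximum of the outputs of accepted plans, or zero if none is accepted. Obtain $\hat\beta^-$ in the same way from $-Z$. The estimator is $\hat\beta=\hat\beta^+-\hat\beta^-$, clipped to $[-rL,rL]$.

There are polynomially many plans, intervals and polynomials, and the sign conditions in (1) can be checked by Sturm's theorem. The estimator is therefore polynomial-time.

## 3. Selection, inference and computational limits

With $\mu=\min(m,1+m/2)$, define
$$\gamma_{\rm s}=\frac{2m}{2m+1},\qquad\gamma_{\rm c}=\frac12+\frac\mu{2\mu+r}=\frac{4\mu+r}{4\mu+2r},\qquad\gamma=\min(\gamma_{\rm s},\gamma_{\rm c}).$$
The first result is a benchmark and follows from standard arguments.

**THEOREM 1:** *Under Condition (C1) and Gaussian errors,*
$$\inf_{\tilde{\boldsymbol\beta}}\sup_{\boldsymbol\beta\in\mathbb H}\mathrm E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\asymp n^{-\gamma_{\rm s}},$$
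*where the infimum is over all estimators.*

**THEOREM 2:** *Assume Conditions (C1)–(C3), and let $C_0$ be sufficiently large. For all large $n$, uniformly over $\boldsymbol\beta\in\mathbb H$, the estimator of Section 2.3 has the following properties with probability at least $1-1/n$.*

*(a) For every $j$ and every $w$, $\hat\beta_j(w)$ lies in the closed interval between $0$ and $\beta_j(w)$.*

*(b) $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le R_n:=Cn^{-\gamma}(\log n)^{2r}$.*

*Consequently $\sup_{\mathbb H}\mathrm E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2=O(R_n)$.*

By (a), no point of a zero region is selected, and $|\hat\beta_j|$ is a simultaneous lower confidence bound for $|\beta_j|$. By (b), the unselected part of $\{|\beta_j|>t\}$ has volume at most $R_n/t^2$. Nothing is assumed about the number or shape of the zero regions, or about how the latent function crosses the threshold.

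The theorem also gives variable selection. Select covariate $j$ if $\hat\beta_j$ is nonzero at one or more of $n^2$ uniformly drawn points. If $\|\beta_j\|_2^2\ge4R_n$, then $\|\hat\beta_j\|_2^2\ge R_n$, so $\{\hat\beta_j\ne0\}$ has volume at least $c/n$. Selection is thus consistent whenever every nonzero coefficient has squared norm at least $4R_n$.

For the converse, fix a rational $\xi>0$ and take $rK$ known groups of $\lceil K^{1+\xi}\rceil$ vertices each. Under the null hypothesis, each $r$-subset of vertices is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is drawn uniformly from each group, and all $r$-subsets of the drawn vertices are also made hyperedges.

**(PC$_r$)** For every rational $\xi>0$, no randomized polynomial-time test between these hypotheses has both error probabilities tending to zero as $K\to\infty$.

The clique size is of smaller order than the square root of the number of vertices. Hence (PC$_r$) is a special case of Conjecture 2.3 of Brennan and Bresler (2020). For $r=2$ it concerns ordinary graphs.

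**THEOREM 3:** *Assume Conditions (C1) and (C2), Gaussian errors, and (PC$_r$). Let $\eta>0$.*

*(a) No polynomial-time test of $\boldsymbol\beta=0$ against $\{\boldsymbol\beta\in\mathbb H:\|\beta_1\|_2^2\ge n^{-\gamma_{\rm c}-\eta}\}$ has type I error and maximal type II error both tending to zero.*

*(b) No polynomial-time estimator satisfies $\sup_{\mathbb H}\mathrm E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_2^2=O(n^{-\gamma-\eta})$.*

Under these assumptions $\gamma$ is the exact polynomial-time exponent. It is smaller than the minimax exponent if and only if
$$r(2m-1)>4\mu .$$
In that regime, part (a) shows that the variable selection threshold above also has the best exponent possible in polynomial time. Table 1 gives examples.

**Table 1:** Minimax exponent and polynomial-time exponents $\gamma$

| $m$ | Minimax | $r=2$ | $r=3$ | $r=4$ | $r=8$ |
|---|---|---|---|---|---|
| 1 | 2/3 | 2/3 | 2/3 | 2/3 | 3/5 |
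| 2 | 4/5 | 4/5 | 11/14 | 3/4 | 2/3 |
| 4 | 8/9 | 7/8 | 5/6 | 4/5 | 5/7 |

## 4. Discussion

Additivity removes the statistical curse of dimensionality from the soft-thresholded model, but under (PC$_r$) part of it returns through computation. The rate $n^{-\gamma_{\rm c}}$ is the geometric mean of the parametric rate and the $r$-dimensional nonparametric rate for smoothness $\mu$. The barrier applies to every polynomial-time method, including optimization of a smoothed soft-threshold criterion from any efficiently computed starting value. It is a worst-case statement and does not exclude faster rates for particular coefficients.

Our estimator uses the design distribution and the constants $m$, $L$, $\alpha$ and $\sigma$. We do not know whether an unknown design changes the exponent. The degree of the running time grows with $r$ and $m$, and the procedure has not been designed for practical speed. Its confidence statement is one-sided: it certifies that effects are present, but not that they are absent.

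---

# Supporting Information

Throughout, $s=1-\gamma$ and $\kappa=\min(1,2/m)$. Thus
$$s=\max\Big\{\frac1{2m+1},\frac r{4\mu+2r}\Big\},\qquad 1+\kappa=\frac{2\mu}m .$$

## S1. TECHNICAL DERIVATIONS

The first lemma turns interval averages into a pointwise bound, although the averages pass through an unknown convex function.

**LEMMA 1:** *Let $\theta\in\mathbb F$, let $\Delta$ be an interval of length at most $\lambda$, and put $\delta=L\lambda^m$. Let $\Omega$ be the oscillation of $\theta$ on $\Delta$, and $\omega$ its largest oscillation on a child of $\Delta$. Then*
$$\omega\le\Omega/8+3\delta.\tag{S1.1}$$
*Let $G$ be convex and nondecreasing. For a child $I$ put $h_I=\langle G\circ\theta\rangle_I$, and let $h_{\min},h_{\max}$ be the extremes of these values. Then every child $I$ satisfies*
$$G\big(\min_I\theta+40\delta\big)\ge\min\{h_{\min},\,2h_I-h_{\max}\}.\tag{S1.2}$$

**Proof of Lemma 1:** A Taylor polynomial $P$ of degree $d$ is within $\delta$ of $\theta$ on $\Delta$. Markov's inequality for polynomials gives $|P'|\le d^2(\Omega+2\delta)/|\Delta|$ there. Hence $\omega\le d^2(\Omega+2\delta)/M+2\delta$, which implies (S1.1).

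If $\Omega\le40\delta$, the left side of (S1.2) is at least $h_I\ge h_{\min}$. Otherwise (S1.1) gives $\Omega\ge5\omega$. Put $y=\min_\Delta\theta$. If $\min_I\theta\ge y+\omega$, comparison with a child containing a minimizer gives $G(\min_I\theta)\ge h_{\min}$.

In the remaining case $h_I\le G(y+2\omega)$. A child containing a maximizer shows that $h_{\max}\ge G(y+\Omega-\omega)\ge G(y+4\omega)$. By convexity,
$$G(\min_I\theta)\ge G(y)\ge2G(y+2\omega)-G(y+4\omega)\ge2h_I-h_{\max}.\qquad■$$

The next lemma limits how fragmented a level set can be. It is the source of the change at $m=2$.

**LEMMA 2:** *Let $\theta\in\mathbb F$, $a>0$ and $t\le\max\theta$. Consider the components of $\{\theta>t-a\}$ that meet $\{\theta\ge t\}$, and let $\rho$ be their total length. Their number is at most $C\max(1,\rho^\kappa a^{-1/m})$.*

**Proof of Lemma 2:** The number is finite by uniform continuity. Discard the at most two components containing $0$ or $1$. On each remaining component $I$, the function equals $t-a$ at both ends and reaches $t$ inside.

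If $m\le2$, then $a\le L|I|^m$. For $m>1$ this uses that $\theta'$ vanishes in $I$. Summing the lengths proves the claim.

If $m>2$, form $g$ groups of $d+1$ consecutive components, leaving at most $d$ over. We may assume $g\ge1$. Suppose a group spans an interval of length $H$. There $\theta-t+a$ has at least $d+1$ zeros, so each of $\theta',\dots,\theta^{(d)}$ has a zero by Rolle's theorem. The Hölder condition and repeated integration give $|\theta''|\le LH^{m-2}$ on the span. Each component $I$ of the group therefore satisfies $a\le LH^{m-2}|I|^2$.

At least $g/2$ groups have $H\le2/g$. Hence $\rho\ge(a/L)^{1/2}(g/2)^{m/2}$, that is, $g\le2(L\rho^2/a)^{1/m}$. ■

The last lemma of this section shows that one of two initializations always has enough signal.

**LEMMA 3:** *Let $a>0$, $\rho_k\in(0,1]$ and $K_k=\max(1,\rho_k^\kappa a^{-1/m})$. Suppose that*
$$S:=na^2\rho_1\cdots\rho_r\ge\Lambda n^s,\qquad\Lambda\ge1 .$$
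*Label the coordinates so that $K_k>1$ exactly for $k\le r'$, and $\rho_1\le\dots\le\rho_{r'}$. Then at least one of the following holds:*

*(a) $S/(K_1\cdots K_{r'})\ge\Lambda^{1/r}$;*

*(b) $(S/K_k)\,\rho_{k+1}\cdots\rho_{r'}\ge\Lambda^{1/r}$ for every $k\le r'$.*

**Proof of Lemma 3:** The case $r'=0$ is trivial. Otherwise write $S=n^y$ and $v=\rho_1\cdots\rho_{r'}=n^{-x}$. Then $x\ge0$, $n^{y-s}\ge\Lambda$ and $\log_na\ge(y-1+x)/2$. Since $s\ge r'/(4\mu+2r')$ and $4\mu\ge2m$,
$$\Gamma:=\frac{(4\mu+2r')y-r'}{2m}\ge y-s .$$

Suppose $x\ge y$. The quantity in (a) equals $Sa^{r'/m}v^{-\kappa}$. Its logarithm to base $n$ is at least $y+r'(2y-1)/(2m)+\kappa y=\Gamma$, so (a) holds.

Suppose $x\le y$. For every $k\le r'$ we have $\rho_1\cdots\rho_k\,\rho_k^\kappa\le v^{(1+\kappa)/r'}$. For $k=1$ this follows from $\rho_1\le v^{1/r'}$. For $k\ge2$ it follows from $\rho_1\rho_2\le v^{2/r'}$ and $\kappa\le1$. The logarithm of each quantity in (b) is therefore at least
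$$y+\frac{y-1+x}{2m}-x\Big(1-\frac{1+\kappa}{r'}\Big).$$
This expression is affine in $x$. At $x=0$ it equals $\{(2m+1)y-1\}/(2m)\ge y-s$, and at $x=y$ it equals $\Gamma/r'$. It is thus at least $(y-s)/r$ on $[0,y]$, and (b) holds. ■

## S2. TECHNICAL PROOFS

Conditions (C1) and (C3) give $\mathrm E|Z\,\mathcal I(W\in B)|^i\le i!\,C^i|B|$ for $i\ge2$. By Bernstein's inequality,
$$|\hat h(B)-h(B)|\le\nu(|B|)\tag{S2.1}$$
fails with probability at most any prescribed power of $1/n$, provided $C_0$ is large. When $n|B|<\log n$, (S2.1) holds automatically because of clipping.

Regard Step (1) as computing the scores of all children and grandchildren of all windows. Then the algorithm computes polynomially many averages, each over a set determined by the plan and by earlier folds. Let $\mathcal E$ be the event that (S2.1) holds for all of them. Conditioning and a union bound give $\Pr(\mathcal E)\ge1-1/n$.

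Lemmas 4–6 are deterministic statements **on $\mathcal E$, in an upper cube**. For a plan with final set $A$, define functions on $[0,1]$ by
$$\varphi_k(x)=\langle u(x,\cdot)\rangle_{A_{-k}},\qquad g_k(x)=\langle u(x,\cdot)_+\rangle_{A_{-k}},$$
where $x$ occupies coordinate $k$. The function $\varphi_k$ is $\theta_k$ plus a constant. Also $g_k=G_k\circ\theta_k$, with $G_k$ convex, nondecreasing and 1-Lipschitz.

**LEMMA 4 (Certification):** *For every accepted plan, $b_0\ge h(A)$ and $c_k\ge0$. On the whole cube,*
$$u(w)=\sum_k\varphi_k(w_k)-(r-1)h(A),\qquad\varphi_k\le g_k\le\max(\varphi_k,c_k).\tag{S2.2}$$

**Proof of Lemma 4:** Apply (S1.2) with $G=G_k$ and $\Delta=J$ for each kept pair $(J,I)$. With (S2.1) and the Lipschitz property, this gives $g_k\ge b_k$ on $A_k$. Hence $b_k\le h(A)\le b_0$ and $c_k\ge0$.

Put $g(w)=\sum_kg_k(w_k)-(r-1)h(A)$. Acceptance implies $g>0$ on $A$. Under the uniform law on $A$, the functions $g$ and $u_+$ have the same conditional mean given any one coordinate. So $u_+-g$ is orthogonal to every additive function, including $u-g$. As $g=g_+$ on $A$,
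$$0=\int_A(u_+-g_+)(u-g)\ge\int_A(u_+-g)^2 .$$
By continuity $u=g>0$ on $A$. Thus $h(A)=\langle u\rangle_A$, and additivity gives the identity in (S2.2). Moreover, $\varphi_l=g_l\ge b_l$ on $A_l$.

The function $V=\sum_{l\ne k}\{\varphi_l-h(A)\}$ has mean zero on $A_{-k}$ and is at least $-c_k$ there. We have $g_k(x)=\langle(\varphi_k(x)+V)_+\rangle_{A_{-k}}$. This is always at least $\varphi_k(x)$, equals $\varphi_k(x)$ when $\varphi_k(x)\ge c_k$, and is at most $c_k$ otherwise. ■

**LEMMA 5 (Component bounds):** *For every accepted plan, $\hat\varphi_k\le\varphi_k$ everywhere. The function $D_k=(\varphi_k-c_k)_+-(\hat\varphi_k-c_k)_+$ satisfies*
$$\int_0^1D_k^2\le\frac{Cq\log n}{n|A_{-k}|}.$$

**Proof of Lemma 5:** Fix a cell. Rounding the Taylor polynomial of $\varphi_k$ gives a candidate $P^*$ with $|P^*-\varphi_k|\le\delta_0$. By (S2.2), $|g_k-P^*|\le\delta_0$ wherever $P^*\ge c_k$, and $g_k\le c_k+\delta_0$ wherever $P^*\le c_k$. So $P^*$ is admissible, and $\hat\varphi_k\le\varphi_k$.

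The set $\{P^*>c_k\}$ has at most $d+1$ components in the cell, and $D_k\le\delta_0$ outside them. Since $D_k$ is bounded, components shorter than $C/(nq)$ contribute $O(1/n)$ to the integral over all cells.

Let $J$ be a longer component and $P$ any admissible polynomial. The polynomial $P-c_k$ has constant weak sign on a subinterval of $J$ of length at least $|J|/(d+1)$. This subinterval contains $d+1$ adjacent grid intervals $I$ of equal length at least $c|J|$. Apply (1) to both $P$ and $P^*$.

- If $P\ge c_k$ on these intervals, then $|\langle P-P^*\rangle_I|\le2e_I$ on each.
- If $P\le c_k$ on them, then $0\le\langle P^*-c_k\rangle_I\le2e_I$ on each.

A polynomial of degree at most $d$ with zero average on $d+1$ adjacent intervals has $d+1$ zeros and so vanishes. By equivalence of norms and scaling, its supremum on $J$ is at most $C$ times the largest of these averages in absolute value. In both cases, therefore,
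$$(P^*-c_k)-(P-c_k)_+\le Ce_J\quad\text{on }J .$$
This holds for every admissible $P$, so $D_k\le Ce_J$ on $J$. Hence
$$\int_JD_k^2\le\frac{C\log n}{n|A_{-k}|}+C|J|\delta_0^2 .$$
Sum over the at most $(d+1)q$ components and use $\delta_0^2\le Cq/n$. ■

**LEMMA 6 (Search):** *Let $\Lambda=(C_1\log n)^r$, with $C_1$ sufficiently large. Suppose that $a>0$, $t_k\in\mathbb R$ and $v_k>0$ satisfy*
$$|\{\theta_k\ge t_k\}|\ge v_k,\qquad\sum_kt_k-\alpha>8ra,\qquad na^2v_1\cdots v_r\ge\Lambda n^s .$$
*Then some accepted plan has $|A_k|\ge cv_k$ for all $k$, $b_0\le h(A)+a$, and*
$$\varphi_k(x)\le b_k+7a\quad\text{whenever }\theta_k(x)\le t_k.\tag{S2.3}$$

**Proof of Lemma 6:** The constants $c$ below do not depend on $C_1$.

*Choice of plan.* Let $\rho_k\ge v_k$ be the total length in Lemma 2 for $(\theta_k,t_k,a)$. Define $K_k$, $S$ and the labelling as in Lemma 3. That lemma gives $S/K_k\ge C_1\log n$ for every $k$.

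Let $\lambda_k$ be the largest dyadic number not exceeding $c'\rho_k/K_k$, for a small constant $c'$. Call a window of this length *good* if $\theta_k\ge t_k-a$ on it, and let $N_k$ be the number of good windows. Each component in Lemma 2 is covered by good windows except for length at most $2\lambda_k$. Also $\rho_k/K_k\le a^{1/m}$. For small $c'$, therefore,
$$N_k\lambda_k\ge\rho_k/2,\qquad\delta_k:=L\lambda_k^m\le a/40 .$$
Since $a<L$ and $na^2\lambda_k\ge cS/K_k$, we have $\lambda_k\ge1/n$.

Visit the coordinates in the order $1,\dots,r$. In case (a) of Lemma 3, start every coordinate from a good window. In case (b), start coordinates $k\le r'$ from $[0,1]$ and the others from a good window. This defines a plan, and
$$|A_k|=N_k\lambda_k/M^2\ge c\rho_k .$$

*The search succeeds.* We prove by induction on $k$ that every kept pair $(J,I)$ satisfies
$$\min_J\theta_k\ge t_k-3a,\qquad2\langle\theta_k\rangle_I-\max_J\theta_k\ge t_k-5a.\tag{S2.4}$$
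When coordinate $k$ is visited, put $T_l^+=T_l\cap\{\theta_l\ge t_l-3a\}$ and $\pi=|T^+_{-k}|/|T_{-k}|$. The ratio $|T_l^+|^2/|T_l|$ is at least

- $c\rho_l$ if $l$ has been visited;
- $c\rho_l/K_l$ if $T_l$ is a good window;
- $\rho_l^2$ if $T_l=[0,1]$.

In either case of Lemma 3 it follows that $na^2\lambda_k\pi^2|T_{-k}|\ge cC_1\log n$. For large $C_1$, every score at this visit thus has error at most $e:=\pi a/5$.

The score of an interval estimates the average of $G\circ\theta_k$ over it, where
$$G(y)=\Big\langle\Big(y+\sum_{l\ne k}\theta_l-\alpha\Big)_+\Big\rangle_{T_{-k}} .$$
This function is convex and nondecreasing. It has slope at least $\pi$ on $[t_k-3a,\infty)$, because the argument of the positive part is then positive on $T^+_{-k}$.

There are $N_k$ good windows. So, in the notation of Lemma 1, each kept window has $h_{\min}\ge G(t_k-a)-2e$. Its chosen child has $h_J\ge h_{\max}-2e$, and hence $2h_J-h_{\max}\ge h_{\min}-2e$. By (S1.2),
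$$G\big(\min_J\theta_k+40\delta_k\big)\ge G(t_k-a)-4e>G(t_k-2a).$$
This proves the first inequality in (S2.4).

Now let $\Omega$ and $\omega$ refer to $J$. Comparing $I$ with a child of $J$ containing a maximizer gives
$$G(\max_I\theta_k)\ge G(\max_J\theta_k-\omega)-2e .$$
The slope bound yields $\max_I\theta_k\ge\max_J\theta_k-\omega-a/2$, so $\langle\theta_k\rangle_I\ge\max_J\theta_k-2\omega-a/2$. By (S1.1),
$$2\langle\theta_k\rangle_I-\max_J\theta_k\ge\min_J\theta_k+\Omega-4\omega-a\ge t_k-4a-12\delta_k\ge t_k-5a .$$
This completes the induction.

*The plan is accepted.* By (S2.4), $u>5ra$ on $A$ and on every $J\times A_{-k}$. Hence $h(I'\times A_{-k})=\langle\varphi_k\rangle_{I'}$ for the children $I'$ of $J$. Since $S/K_k\ge C_1\log n$, both $\nu(|A|)$ and $\nu(\lambda_k|A_{-k}|/M^2)$ are at most $a/6$. This gives $\hat h(A)>\nu(|A|)$ and $b_0\le h(A)+a$.

Write $\varphi_k=\theta_k+z_k$, with $z_k$ constant. By (S2.4) and the definition of $b_k$,
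$$b_k\ge t_k+z_k-5a-6(a/6)-40\delta_k\ge t_k+z_k-7a,$$
which proves (S2.3). Finally, $h(A)=\langle u\rangle_A$ implies $\sum_kz_k-(r-1)h(A)=-\alpha$. Therefore
$$\sum_kb_k-(r-1)b_0\ge\sum_kt_k-\alpha-8ra>0.\qquad■$$

**Proof of Theorem 1:** The class $\mathbb F$ has supremum-norm entropy $O(\varepsilon^{-1/m})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $\zeta$ is 1-Lipschitz, so does $\mathbb H$. Minimize the residual sum of squares over an $\varepsilon$-net.

For a net element $\boldsymbol\beta'$, the excess squared loss has mean of order $\|\boldsymbol\beta'-\boldsymbol\beta\|_2^2$ by (C1). It satisfies Bernstein's moment condition with variance bounded by a constant times this mean. A union bound gives risk $O(\varepsilon^2+\varepsilon^{-1/m}/n)$. Take $\varepsilon=n^{-m/(2m+1)}$.

For the lower bound, let $\theta_{11}$ range over a small Hölder ball about the constant $(\alpha+L)/2$, and set all other components to zero. Then $\beta_1(w)=\theta_{11}(w_1)-\alpha$, and Kullback–Leibler divergences are at most $Cn$ times squared $\mathcal L_2$ distances. The usual univariate construction (Tsybakov, 2009, Section 2.6) gives the lower bound $cn^{-\gamma_{\rm s}}$. ■

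**Proof of Theorem 2:** Work on $\mathcal E$. In a cube where $\beta\le0$, no plan satisfies $\hat h(A)>\nu(|A|)$, so $\hat\beta^+=0=\beta_+$. In an upper cube, Lemmas 4 and 5 give $\hat\beta_A\le u_+$ for every accepted plan. Hence $0\le\hat\beta^+\le\beta_+$ everywhere. Symmetrically $0\le\hat\beta^-\le(-\beta)_+$. This proves (a).

For (b), it suffices to bound the error of $\hat\beta^+$ in an upper cube. For $1\le i\le i_*=\lceil\log_2n\rceil$, put
$$t_k^{(i)}=\max\{t:|\{\theta_k\ge t\}|\ge2^{-i}\},\qquad B_k^{(i)}=\{t_k^{(i-1)}<\theta_k\le t_k^{(i)}\},$$
with $t_k^{(0)}=-\infty$. Then $|B_k^{(i)}|\le2^{1-i}$. The $i_*^r$ blocks $B=\prod_kB_k^{(i_k)}$ cover the cube except for volume at most $r/n$.

Fix a block, and put
$$t_k=t_k^{(i_k)},\qquad v_k=2^{-i_k},\qquad a^2=\frac{\Lambda n^{s-1}}{v_1\cdots v_r}.$$
If $\sum_kt_k-\alpha\le8ra$, then $\beta\le8ra$ on $B$. The block then contributes at most $Ca^2|B|\le C\Lambda n^{s-1}$.

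Otherwise take the plan supplied by Lemma 6. For $w\in B$ and every $k$, (S2.2) and (S2.3) give
$$u(w)\le\varphi_k(w_k)+\sum_{l\ne k}(b_l+7a-b_0+a)\le\varphi_k(w_k)-c_k+8ra .$$
Note that $D_k=\min\{(\varphi_k-c_k)_+,\varphi_k-\hat\varphi_k\}$. On $B$, therefore,
$$\beta-\hat\beta^+\le\min\Big\{\beta,\ (r-1)a+\sum_k(\varphi_k-\hat\varphi_k)\Big\}\le(r-1)a+\sum_k\min\{\beta,\varphi_k-\hat\varphi_k\}\le Ca+\sum_kD_k .$$
By Lemma 5 and $|A_l|\ge cv_l$,
$$\int_B(\beta-\hat\beta^+)^2\le Ca^2|B|+C\sum_k\Big(\prod_{l\ne k}v_l\Big)\frac{q\log n}{n|A_{-k}|}\le C\Lambda n^{s-1}.$$
Summing over blocks gives $C(\log n)^{2r}n^{s-1}$, which proves (b). The complement of $\mathcal E$ contributes $O(1/n)$ to the risk, since the estimator is bounded. ■

**Proof of Theorem 3:** We may assume that $\eta$ is small.

(a). *Embedding the clique.* Assign $K$ vertex groups to each coordinate. Divide $[0,1]$ into $K$ equal segments, one per group. Tile the middle half of each segment by intervals of length
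$$\lambda=\frac1{2K\lceil K^{1+\xi}\rceil},$$
one per vertex. An $r$-tuple of vertices, one from each coordinate, then corresponds to a cube of side $\lambda$, which we call a *site*.

Fix a bounded smooth function $\psi$ with $\psi(x)=x^2$ for $|x|\le1/8$, $\psi(x)\ge1/64$ for $|x|\ge1/8$, and $\psi(x)=1$ for $|x|\ge1/4$. Put $\ell=\lambda$ if $m\le2$ and $\ell=1/K$ if $m>2$. Let $a=c_*\ell^{m-2}\lambda^2/64$ for a small constant $c_*$. On a segment whose planted vertex has midpoint $z$, define
$$\theta_{1k}(x)=\frac{\alpha+a}r-c_*\ell^m\psi\Big(\frac{x-z}\ell\Big).$$
The point $z$ is at least $\ell/4$ from the ends of its segment, so these pieces join smoothly. The $i$th derivative is bounded by $Cc_*\ell^{m-i}$ for $1\le i\le d+1$. Hence $\theta_{1k}\in\mathbb F$ for small $c_*$ and large $K$.

Set $\beta_j=0$ for $j>1$. For large $K$ the latent sum is positive everywhere. Consequently $\beta_1$ vanishes outside the $K^r$ planted sites. On a planted site with centre $\boldsymbol z$ it equals
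$$b(w-\boldsymbol z)=c_*\ell^{m-2}\big(\lambda^2/64-|w-\boldsymbol z|^2\big)_+ .$$
The shape $b$ does not depend on the clique.

In both ranges of $m$ we have $cK^{-2\mu-2\xi}\le a\le CK^{-2\mu}$. Thus
$$\|\beta_1\|_2^2\asymp K^ra^2\lambda^r\ge cK^{-(4\mu+r)-(4+r)\xi}.$$
Let $n=\lfloor K^\tau\rfloor$ for a rational $\tau<4\mu+2r$. If $\xi$ is small and $\tau$ is close to this bound, then $\|\beta_1\|_2^2\ge n^{-\gamma_{\rm c}-\eta}$ for large $K$.

*Simulating the sample.* Draw $(\boldsymbol X_i,W_i)$, $i\le n$, from the design law. For observations outside all sites, draw $Y_i\sim N(0,\sigma^2)$. For a site with centre $\boldsymbol z$, let $\boldsymbol b$ be the vector of values $X_{i1}b(W_i-\boldsymbol z)$ over the observations in it.

By Chernoff's bound, with probability tending to one every site holds at most $C(n\lambda^r+\log n)$ observations. On this event every site has
$$|\boldsymbol b|^2\le Ca^2(n\lambda^r+\log n)\le K^{-c}.$$
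Put $Q=N(0,\sigma^2I)$, $P=N(\boldsymbol b,\sigma^2I)$ and $\mathcal L=dP/dQ$. Under $P$, $\log\mathcal L$ is normal with variance $|\boldsymbol b|^2/\sigma^2$ and mean half that. Hence
$$\varepsilon:=1-\mathrm E_Q\min(\mathcal L,2)\le P(\mathcal L>2)\le\exp(-cK^{c}).$$

Generate the responses in each site independently by rejection sampling from $Q$. Accept a proposal with probability $\min(\mathcal L,2)/2$ if the site's hyperedge is present, and with probability $1-\min(\mathcal L,2)/2$ if it is absent. The two output laws have $Q$-densities
$$\frac{\min(\mathcal L,2)}{1-\varepsilon}\qquad\text{and}\qquad\frac{2-\min(\mathcal L,2)}{1+\varepsilon}.$$
The first is within $O(\varepsilon)$ of $P$ in total variation. Their equal mixture is within $O(\varepsilon)$ of $Q$. Each proposal is accepted with probability at least $1/3$, so stopping after $K$ proposals adds an error of at most $(2/3)^K$ per site.

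Given the clique, the hyperedges of planted sites are present and those of other sites are independent fair coins. There are polynomially many sites. So the simulated sample is within $o(1)$ in total variation of the regression model with the coefficient constructed above, uniformly over cliques. Under the null hypergraph it is within $o(1)$ of the model with $\boldsymbol\beta=0$.

The simulation takes polynomial time and does not use the location of the clique. A test as in (a) would therefore contradict (PC$_r$).

(b). If $\gamma=\gamma_{\rm s}$, apply Theorem 1. Otherwise suppose that a polynomial-time estimator has maximal risk $O(n^{-\gamma_{\rm c}-\eta})$, and put $\Delta_n=n^{-\gamma_{\rm c}-\eta/2}\ge1/n$.

Let $\|\cdot\|_*$ be the empirical $\mathcal L_2$ norm at $n^2$ independent uniform points. Markov's inequality gives $\|\tilde\beta_1-\beta_1\|_*^2=o_p(\Delta_n)$ uniformly over $\mathbb H$. As $\beta_1$ is bounded, Chebyshev's inequality gives $\|\beta_1\|_*/\|\beta_1\|_2\to_p1$ uniformly over $\|\beta_1\|_2^2\ge\Delta_n$.

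The test that rejects when $\|\tilde\beta_1\|_*^2>\Delta_n/4$ thus has vanishing errors. This contradicts (a) with $\eta/2$ in place of $\eta$. ■

## References

Berthet, Q. and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proceedings of Machine Learning Research 30*, 1046–1066.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*. arXiv:2005.08099.

Brennan, M., G. Bresler, and W. Huleihel (2019). Universality of computational lower bounds for submatrix detection. *Proceedings of Machine Learning Research 99*, 417–468.

Dümbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *The Annals of Statistics 29*, 124–152.

Hastie, T. and R. Tibshirani (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B 55*, 757–796.

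Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *The Annals of Statistics 35*, 2589–2619.

Kakade, S. M., A. T. Kalai, V. Kanade, and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems 24*.

Kang, J., B. J. Reich, and A.-M. Staicu (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika 105*, 165–184.

Lorenz, D. A., P. Manns, and C. Meyer (2021). Quadratically regularized optimal transport. *Applied Mathematics and Optimization 83*, 1919–1949.

Luo, Y. and A. R. Zhang (2022). Tensor clustering with planted structures: Statistical optimality and computational limits. *The Annals of Statistics 50*, 584–613.

Ma, Z. and Y. Wu (2015). Computational barriers in minimax submatrix detection. *The Annals of Statistics 43*, 1089–1116.

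Pananjady, A. and R. J. Samworth (2022). Isotonic regression with unknown permutations: Statistics, computation and adaptation. *The Annals of Statistics 50*, 324–350.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *The Annals of Statistics 14*, 590–606.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Xue, L. and L. Yang (2006). Additive coefficient modeling via polynomial spline. *Statistica Sinica 16*, 1423–1446.

Yang, Y., Z. Pan, J. Kang, C. Brummett, and Y. Li (2023). Simultaneous selection and inference for varying coefficients with zero regions: A soft-thresholding approach. *Biometrics 79*, 3388–3401.
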